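# Exact Limits of Sparse Estimation Using Bagged Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging the posterior over bootstrapped datasets ("BayesBag") guards against misspecification. In regular models of fixed dimension, it does so without moving the center of the posterior to first order. We determine what this protection costs under sparsity. We observe $N$ Gaussian vectors in $\mathbb R^D$ with identity covariance and an $s$-sparse mean. The bootstrap size $M$ is nonrandom, and we assume $M/N\to c\in(0,\infty)$, $D/s\to\infty$, and $\log D=o(\sqrt N)$.

Minimized over all priors, the worst-case squared error of the bagged posterior mean is asymptotically $1+1/(2c)$ times the minimax risk. At the default $M=N$, this is the cost of discarding a third of the data. The same factor shifts the signal-strength thresholds, so on suitable classes of strong signals every prior loses a logarithmic or polynomial factor in $D/s$. When $M=N$, every i.i.d. prior with an asymptotically minimax posterior mean loses a factor of at least $(D/s)^{1/3-o(1)}$ after bagging. In contrast, the coordinatewise bagged posterior median comes arbitrarily close to the minimax constant under suitable spike-and-slab priors.

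## 1. Introduction

A robust method should be judged partly by how much it gives up when the model is correct. For the bagged posterior (Bühlmann, 2014; Huggins and Miller, 2019), existing theory suggests that very little is given up. The method draws a dataset $X^*_{1:M}$ with replacement from the observations $X_{1:N}$ and reports the average posterior
$$\Pi^*(\cdot\mid X_{1:N}):=\mathbb E\{\Pi(\cdot\mid X^*_{1:M})\mid X_{1:N}\}.$$

The Bernstein–von Mises theorem of Huggins and Miller (2019) describes this average in regular models of fixed dimension. It has the same center as the standard posterior. Its covariance is $M^{-1}$ times the sum of the model-based and sandwich covariances. The default $M=N$ is therefore conservative, and $M=2N$ is calibrated when the model is correct.

Huggins and Miller also report that bagging often matches or improves on standard Bayes in well-specified simulations. Their data application uses a sparsity prior with far more parameters than observations. This raises the question of whether the efficiency of BayesBag extends to sparse problems, perhaps after the prior is redesigned to suit the bootstrap.

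We show that for the posterior mean it does not, and we compute the loss exactly. We work in their running example, the Gaussian location model, with a sparse mean and a growing dimension (Assumption 1). Under the best possible prior, the bagged posterior mean has the worst-case squared error of standard Bayes with
$$N_{\mathrm{eff}}=\Big(\frac1N+\frac1{2M}\Big)^{-1}\tag{1}$$
observations. This is $2N/3$ when $M=N$ and $4N/5$ when $M=2N$. The lower bound allows arbitrary dependence between coordinates in the prior. It also allows the prior to depend on $N$, $M$, and the sparsity level.

**Overview.** Section 2 sets up the problem and explains where (1) comes from. Section 3 gives a constrained risk inequality for bagged monotone estimators, followed by the exact minimax constant and the signal-strength thresholds of BayesBag. It then shows that familiar sparsity priors lose much more, and that the bagged median avoids the loss. Section 4 discusses related work and limitations. All proofs are in Appendix A.

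## 2. Setting and motivation

### 2.1 The sparse Gaussian location model

Let $X_1,\dots,X_N$ be i.i.d. $\mathcal N(\theta,I_D)$, and suppose the analyst uses this likelihood. We measure the parameter in standard errors, $\eta:=\sqrt N\theta$, and state all priors and risks on that scale. A prior $\Pi_0$ is any probability measure on $\mathbb R^D$.

**Assumption 1.** The integers $M$, $D$, and $s\ge1$ are nonrandom functions of $N$. As $N\to\infty$,
$$M/N\to c\in(0,\infty),\qquad L:=\log(D/s)\to\infty,\qquad \log D=o(\sqrt N).$$

The dimension may thus grow arbitrarily slowly, or faster than any power of $N$. Throughout, we write
$$a:=1+\frac1{2c}.$$

Let $\hat\eta^*$ be the mean of the bagged posterior. For $\mathcal A\subseteq\mathbb R^D$, define
$$R^*(\Pi_0,\eta):=\mathbb E_\eta\|\hat\eta^*-\eta\|^2,\qquad \mathcal R^*(\mathcal A):=\inf_{\Pi_0}\sup_{\eta\in\mathcal A}R^*(\Pi_0,\eta).$$
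Define $\mathcal R(\mathcal A)$ in the same way for the standard posterior mean. For fixed $r>0$, we consider three classes:

- $\mathcal S$ contains the vectors with at most $s$ nonzero entries.
- $\mathcal S_{\ge}(r)\subset\mathcal S$ requires each nonzero entry to have magnitude at least $\sqrt{2rL}$.
- $\mathcal S_{=}(r)\subset\mathcal S$ requires each nonzero entry to equal $\sqrt{2rL}$.

### 2.2 Theoretical motivation

Let $\zeta^{(1)},\zeta^{(2)}$ be conditionally independent draws of the $d$th coordinate from the bagged posterior. Then
$$\mathbb E(\hat\eta^*_d-\eta_d)^2=\mathbb E\{(\zeta^{(1)}-\eta_d)(\zeta^{(2)}-\eta_d)\}.\tag{2}$$
The risk of the bagged mean is therefore determined by pairs of bootstrap datasets.

**Example 1 (A heuristic calculation for thresholding).** Suppose each bootstrapped posterior keeps a coordinate when its rescaled bootstrap mean exceeds $\tau$ in magnitude. By (2), a null coordinate contributes when two bootstrap means both cross the threshold. Their average has variance about $1+N/(2M)\approx a$, so the null coordinates contribute roughly $De^{-\tau^2/(2a)}$. Keeping this near $s$ requires $\tau^2\approx2aL$. Signals just below $\tau$ are then missed, at a total cost of about $2asL$.

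This calculation concerns one family of estimators. It does not extend to arbitrary bagged estimators.

**Example 2 (Bagging can be undone).** Let $M=N$ and take any function of the sample mean. Multiply it by $N^N/N!$ on datasets without ties, and set it to zero otherwise. Bagging the result returns the original estimator almost surely.

A lower bound must therefore use the structure of posterior means. It must also rule out priors that exploit rare bootstrap datasets, as Example 2 does. We handle both points using the fact that a Gaussian posterior mean is the gradient of a convex function (Brown, 1971).

## 3. Theory of sparse estimation with BayesBag

### 3.1 Background

The minimax risk on $\mathcal S$ over all estimators is $(1+o(1))\,2sL$ (Donoho et al., 1992; Johnstone, 2019, Ch. 8). On $\mathcal S_\ge(r)$, the logarithmic factor disappears once $r>1$ (see Ndaoud, 2019). On $\mathcal S_=(r)$, estimation amounts to variable selection. There the error is governed by the exponent
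$$\gamma(r):=\frac{(r-1)_+^2}{4r}$$
(Ji and Jin, 2012; Butucea et al., 2018). Standard posterior means attain these benchmarks. Our proofs include that fact as a special case, so that the comparisons below are self-contained.

### 3.2 A constrained risk inequality

We begin with the one-dimensional inequality behind the lower bounds. Let $G\sim\mathcal N(0,1)$. For $u,t\ge0$, set
$$A_u(t):=(1+t)\exp\Big\{\frac{t^2}{4+2u}\Big\}.$$

**Proposition 1.** *Let $f:\mathbb R\to\mathbb R$ be nondecreasing with at most linear growth, and let $h(y):=\mathbb Ef(y+\sqrt u\,G)$. Write $b(x):=\mathbb Eh(x+G)$ and $\sigma^2(x):=\operatorname{Var}h(x+G)$. For all $\mu>0$ and $x,t\in[0,\mu]$,*
$$b'(x)\le\sigma(0)A_u(t)+\sigma(\mu)A_u(\mu-t)\exp\Big\{-\frac{(t-x)_+^2}{2+2u}\Big\}.\tag{3}$$

Here $h$ is a bagged estimator and $u$ is the variance added by resampling. The inequality limits how quickly the mean of $h$ can rise when its variance is small at both endpoints. The exponent in $A_u$ is the exponent in $A_0$ divided by $1+u/2$, which is the source of the constant $a$.

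### 3.3 The minimax risk of BayesBag

For $q>0$, let $\Pi^q$ be the prior with i.i.d. coordinates whose law is proportional to
$$\delta_0(dx)+(s/D)^{qM/N}\,\tfrac12e^{-|x|}\,dx.$$

**Theorem 1.** *Under Assumption 1,*
$$\mathcal R^*(\mathcal S)=(a+o(1))\,2sL.$$
*For every fixed $q>a$, the prior $\Pi^q$ satisfies $\sup_{\eta\in\mathcal S}R^*(\Pi^q,\eta)\le(q+o(1))\,2sL$.*

The covariance formula of Huggins and Miller is conservative under every misspecification only when $c\le1$. It is conservative under correct specification only when $c\le2$. By Theorem 1, these choices inflate the minimax risk by factors of at least $3/2$ and $5/4$, respectively. For stronger signals, the inflation can be unbounded.

**Theorem 2.** *Suppose Assumption 1 holds and fix $r>0$.*

*(i) If $r<a$, then $\mathcal R^*(\mathcal S_\ge(r))=(a+o(1))\,2sL$. If $r>a$, then $\mathcal R^*(\mathcal S_\ge(r))=O(s)$.*

*(ii) $\mathcal R^*(\mathcal S_=(r))=s\,(D/s)^{-\gamma(r/a)+o(1)}$.*

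*These statements and the display in Theorem 1 also hold for the standard posterior, with $\mathcal R$ in place of $\mathcal R^*$ and $1$ in place of $a$.*

Replacing $r$ by $r/a$ has the same effect as replacing $N$ by $N_{\mathrm{eff}}$. To see the consequences, take $M=N$. For $1<r<3/2$, standard Bayes has risk $O(s)$ on $\mathcal S_\ge(r)$, while every bagged posterior mean has worst-case risk of order at least $s\log(D/s)$. On $\mathcal S_=(3)$, the best exponent falls from $1/3$ to $1/8$.

### 3.4 Priors that were not designed for bagging

When $M=N$, the priors in Theorem 1 have inclusion odds near $(s/D)^{3/2}$, well below the usual $s/D$. The next theorem shows that some such adjustment is necessary for i.i.d. priors.

Let $R_M(\Pi_0,\eta)$ be the risk of the standard posterior mean based on $M$ independent observations. On the scale of $\eta$, the minimax risk for that sample size is $(1+o(1))\,2sL/c$.

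**Theorem 3.** *Suppose Assumption 1 holds and fix $\kappa\ge1$. Let $\Pi_0$, which may depend on $N$, have i.i.d. coordinates and satisfy*
$$\sup_{\eta\in\mathcal S}R_M(\Pi_0,\eta)\le(\kappa+o(1))\,2sL/c.\tag{4}$$
*Then*
$$R^*(\Pi_0,0)\ge s\,(D/s)^{1-2\kappa/(1+2c)-o(1)}.$$
*For every $\kappa>1$, the prior $\Pi^{\kappa/c}$ satisfies (4) and attains this exponent.*

Thus, whenever $c>1/2$, bagging makes every asymptotically minimax i.i.d. prior polynomially suboptimal. The exponent is $1/3$ at $c=1$ and $3/5$ at $c=2$. For example, let $M=N$ and $s\to\infty$. The horseshoe prior with global scale $s/D$ then satisfies (4) with $\kappa=1$ (Ghosh and Chakrabarti, 2015, Eq. 3.6).

Learning the global scale does not repair the problem. The hierarchical horseshoe prior takes $\alpha\sim H$, i.i.d. standard half-Cauchy variables $\Lambda_d$, and conditionally independent $\eta_d\sim\mathcal N(0,\alpha^2\Lambda_d^2)$.

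**Theorem 4.** *Suppose Assumption 1 holds. Let $\Pi_0$ be a hierarchical horseshoe prior with $\log H([x,2x])=o(D)$ for each fixed $x\in(0,1/2]$. Then*
$$\liminf_{N\to\infty}R^*(\Pi_0,0)/D>0.$$

The unshrunk sample mean has risk $D$. So even with no signal, the bagged horseshoe mean improves on it by at most a constant factor.

The condition on $H$ holds for the half-Cauchy law and for its truncation to $[1/D,1]$. With the truncated law, the standard posterior contracts at squared rate $s\log D$ when $s$ exceeds a large constant times $\log D$ (van der Pas et al., 2017, Theorem 3.7 and Example 3.3). Bagging fails here because the bootstrap means are overdispersed in every coordinate, and the hierarchical prior interprets this as a dense signal.

### 3.5 The bagged posterior median

Let $\tilde\eta_d$ be the smallest median of the $d$th marginal of the bagged posterior.

**Theorem 5.** *Suppose Assumption 1 holds, and use the prior $\Pi^q$ with any fixed $q>1$. Then*
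$$\sup_{\eta\in\mathcal S}\mathbb E_\eta\|\tilde\eta-\eta\|^2\le(q+o(1))\,2sL.$$
*For $r>q$, the worst-case risk of $\tilde\eta$ on $\mathcal S_\ge(r)$ is $O(s)$.*

The bagged posterior therefore retains the information that its mean loses. With $M=N$ and $q$ slightly above $1$, the same bagged posterior has a nearly minimax median and a polynomially suboptimal mean.

### 3.6 Extensions

**Finitely many bootstrap datasets.** By Jensen's inequality, an average over finitely many bootstrap datasets has risk at least $R^*$. All the lower bounds apply to it.

**Other weights.** The lower bounds in Theorems 1 and 2 hold, with $a=1+v/2$, for any nonnegative weights $K_n$ with the following properties. They are independent of the data and sum to $M$. The quantity $N\sum_n(K_n/M-1/N)^2$ concentrates at $v>0$ in the sense of Lemma A.1(ii). For example, half-sampling without replacement has $v=1$ and so also loses a factor of at least $3/2$.

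**Penalized estimators.** Those two lower bounds also cover bagged minimizers of squared error plus any nonrandom, nonnegative penalty. Such a minimizer is a subgradient of the convex function $\sup_\xi\{\langle\xi,y\rangle-\|\xi\|^2/2-\mathrm{pen}(\xi)\}$, which replaces $\psi$ in the proofs.

## 4. Discussion

### 4.1 Bagged posteriors

Work following Huggins and Miller (2019) has concentrated on calibration and stability. Huggins and Miller (2024) prove reproducibility guarantees, including for Gaussian location models of growing dimension with a flat prior. Soloff et al. (2024) prove finite-sample stability bounds. Wang et al. (2026) obtain conservative coverage for bagged martingale posteriors. To our knowledge, Theorems 1 and 2 are the first results to separate BayesBag from standard Bayes in minimax risk uniformly over priors.

### 4.2 Bagging and sparsity

The closest earlier work is Bühlmann and Yu (2002). They showed that bagging acts on a thresholding rule as Gaussian smoothing, and that it can reduce the error at a fixed threshold. We use their representation, with thresholds that diverge and a base procedure optimized over all priors.

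Buja and Stuetzle (2006) show that bagging can increase the error of smooth statistics at second order. Koriyama et al. (2024) compute the risk of subagged regularized M-estimators in the proportional regime. Nie and Ročková (2023) obtain the minimax contraction rate in sparse normal means, without a sharp constant, for a different randomized procedure that perturbs both the likelihood and the prior.

Proposition 1 starts from the covariance bound that underlies the constrained risk inequality of Brown and Low (1996). Monotonicity lets us apply that bound at an intermediate parameter value and then transfer it, which produces the exponent $t^2/(4+2u)$. Our upper bounds count simultaneous selections on several resamples, an idea used by Bach (2008) and Meinshausen and Bühlmann (2010). Median aggregation was proposed by Bühlmann (2003) under the name "bragging."

### 4.3 Implications and limitations

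In sparse problems, our results favor summarizing the bagged posterior by its median. They also caution against relearning a global shrinkage parameter within each bootstrap dataset.

The theorems are asymptotic and concern squared error in the Gaussian location model. They do not cover predictive log loss, regression with a general design, or a data-dependent $M$. In particular, they do not contradict the logistic regression experiments of Huggins and Miller (2019). The priors in our upper bounds depend on $s$, and we do not know whether the constant $a$ can be attained adaptively.

## Appendix A. Proofs

Write $w:=N/M$ and $v:=1/c$, so that $w\to v$ and $a=1+v/2$. Let $\phi_z$ be the $\mathcal N(0,z)$ density. The letter $G$ denotes an independent standard normal variable or vector.

Outside Section A.2, $u$ is a fixed number in $[0,v)$, and inequalities are asserted for all sufficiently large $N$. Constants $C$ may depend on fixed quantities, but not on $N$, the prior, or $\eta$. A sequence is *negligible* if it is $O((ND)^{-p})$ for every $p$. By Assumption 1, $e^{-\epsilon\sqrt N}$ is negligible for every $\epsilon>0$.

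The standard posterior corresponds to bootstrap counts that all equal $1$. The proofs of Theorems 1 and 2 apply to it verbatim with $w=1$, $u=v=0$, and $a=1$.

### A.1 Preliminary lemmas

Fix $k$, and let $K^{(1)},\dots,K^{(k)}$ be independent $\mathrm{Multi}(M,1/N)$ count vectors. Define
$$T:=\sqrt N\,\bar X,\qquad Y^{(j)}:=\frac{\sqrt N}{M}\sum_nK^{(j)}_nX_n,\qquad \omega^{(j)}_n:=\sqrt N\Big(\frac{K_n^{(j)}}M-\frac1N\Big).$$
Let $\Gamma$ be the Gram matrix of the vectors $\omega^{(j)}$. Abbreviate $K:=K^{(1)}$, $Y:=Y^{(1)}$, and $V:=\Gamma_{11}\in[0,N]$.

**Lemma A.1.** *(i) Given the counts, the vectors $(T_d,Y^{(1)}_d,\dots,Y_d^{(k)})$ are independent across $d$. Moreover, $(Y_d^{(j)}-T_d)_{j\le k}\sim\mathcal N(0,\Gamma)$ independently of $T_d\sim\mathcal N(\eta_d,1)$.*

*(ii) For each $\delta>0$, the probability $\mathbb P(\|\Gamma-vI\|_{\mathrm{op}}>\delta)$ is negligible. Consequently, every moment of $Y_d-\eta_d$ is bounded.*

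*Proof.* We have $Y^{(j)}-T=\sum_n\omega_n^{(j)}X_n$ and $\sum_n\omega_n^{(j)}=0$, which gives (i).

For (ii), note that $V=NM^{-2}\sum_nK_n^2-1$. The counts are distributed as i.i.d. $\mathrm{Poisson}(M/N)$ variables $P_n$ conditioned on $\sum_nP_n=M$. That event has probability at least $1/(e\sqrt M)$.

Put $W_n:=P_n^2\mathbf 1\{P_n\le\sqrt N\}$. Then $\mathbb EW_n\to c+c^2$ and $\mathbb P(\max_nP_n>\sqrt N)\le CNe^{-\sqrt N}$. Apply $e^{\pm x}\le1\pm x+x^2e^x$ with $x=W_n/\sqrt N\le P_n$ to obtain
$$\mathbb Ee^{\pm W_n/\sqrt N}\le\exp(\pm\mathbb EW_n/\sqrt N+C/N).$$
Markov's inequality gives $\mathbb P(|\sum_n(W_n-\mathbb EW_n)|>\delta N)\le Ce^{-\delta\sqrt N}$. Hence $\mathbb P(|V-v|>\delta)$ is negligible for each $\delta>0$.

For $i\ne j$, the sum $K^{(i)}+K^{(j)}$ is $\mathrm{Multi}(2M,1/N)$. The same argument shows that $\|(\omega^{(i)}+\omega^{(j)})/2\|^2$ concentrates at $v/2$. By polarization, $\Gamma_{ij}$ concentrates at $0$. The moment bound follows from (i) and $V\le N$. ∎

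Define
$$\psi(y):=w\log\int\exp\Big\{\frac{\langle\xi,y\rangle-\|\xi\|^2/2}{w}\Big\}\,\Pi_0(d\xi),\qquad m:=\nabla\psi.$$
The posterior mean given a bootstrap dataset is $m(Y)$, so $\hat\eta^*=\mathbb E\{m(Y)\mid X_{1:N}\}$.

The function $\psi$ is smooth and convex, and it satisfies
$$\psi(0)+\langle m(0),y\rangle\le\psi(y)\le\|y\|^2/2.$$
For a unit vector $e$, use $t\langle m(y),e\rangle\le\psi(y+te)-\psi(y)$ with $t=1+\|y\|$. This shows that $m$ grows at most linearly, which justifies the differentiations under Gaussian integrals below.

**Lemma A.2.** *For every prior and every $\eta$,*
$$\mathbb E_\eta\frac{\psi(Y)-\psi(\eta)}{1+V}\le\sqrt{D\,R^*(\Pi_0,\eta)}.$$

*Proof.* Convexity gives $\psi(Y)-\psi(\eta)\le\langle m(Y),Y-\eta\rangle$. By Lemma A.1(i), $\mathbb E(T-\eta\mid Y,K)=(Y-\eta)/(1+V)$. The left side is therefore at most
$$\mathbb E\langle m(Y),T-\eta\rangle=\mathbb E\langle\hat\eta^*-\eta,T-\eta\rangle.$$
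The Cauchy–Schwarz inequality completes the proof. ∎

### A.2 Proof of Proposition 1

Differentiating $b(\lambda)=\mathbb E\{h(G)e^{\lambda G-\lambda^2/2}\}$ gives
$$b'(\lambda)=\mathbb E\{h(G)(G-\lambda)e^{\lambda G-\lambda^2/2}\}.$$
The factor multiplying $h(G)$ has mean zero and second moment $(1+\lambda^2)e^{\lambda^2}$. Thus, for $\lambda\ge0$,
$$b'(\lambda)\le\sigma(0)(1+\lambda)e^{\lambda^2/2}.\tag{5}$$
We also have $b'(x)=\int\phi_{1+u}(y-x)\,\nu(dy)$, where $\nu\ge0$ is the Stieltjes measure of $f$. We claim that for $x,t\ge0$,
$$\int_{y\le t}\phi_{1+u}(y-x)\,\nu(dy)\le\sigma(0)A_u(t)\exp\Big\{-\frac{(x-t)_+^2}{2+2u}\Big\}.\tag{6}$$

Set $\lambda:=t/(2+u)$, so that
$$\frac{\lambda^2}2+\frac{(t-\lambda)^2}{2+2u}=\frac{t^2}{4+2u}.\tag{7}$$
If $x\le\lambda$, then (6) follows by applying (5) at $x$.

If $x>\lambda$, the ratio $\phi_{1+u}(y-x)/\phi_{1+u}(y-\lambda)$ is increasing in $y$. The left side of (6) is then at most
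$$b'(\lambda)\exp\Big\{\frac{(t-\lambda)^2-(t-x)^2}{2+2u}\Big\},$$
and (6) follows from (5) and (7).

Finally, apply (6) to the nondecreasing function $y\mapsto-f(\mu-y)$, with $(\mu-x,\mu-t)$ in place of $(x,t)$. This bounds the integral over $y\ge t$ by the second term of (3). Adding the two bounds proves the proposition. ∎

### A.3 Reduction to one coordinate

Given a prior, an index $d$, and a vector $\xi$ with $\xi_d=0$, define
$$\beta(x):=\mathbb E_{\xi+xe_d}\hat\eta^*_d,\qquad\rho(x):=\mathbb E_{\xi+xe_d}(\hat\eta_d^*-x)^2.$$

**Lemma A.3.** *Fix $C_0$. Suppose $R^*(\Pi_0,\xi)\le D^2$ and $1\le\mu\le C_0\sqrt L$. For all $x,t\in[0,\mu]$,*
$$x-\sqrt{\rho(x)}-\sqrt{\rho(0)}\le x\Big[\sqrt{\rho(0)}\,A_u(t)+\sqrt{\rho(\mu)}\,A_u(\mu-t)\,e^{-(t-x)_+^2/(2+2u)}\Big]+\epsilon_N,\tag{8}$$
*where $\epsilon_N$ is negligible and does not depend on $\Pi_0,\xi,d,\mu,x$, or $t$.*

*Proof.* **Step 1: resamples with $V\ge u$.** For $z\ge0$, let
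$$f_z(y):=\mathbb E\,m_d(y,\ \xi_{-d}+\sqrt{1+z}\,G),$$
where $y$ occupies coordinate $d$. Each $f_z$ is nondecreasing because $\psi$ is convex. By Lemma A.1(i), under any parameter $\xi+xe_d$,
$$\mathbb E(\hat\eta_d^*\mid T_d=y)=\mathbb Ef_V(y+\sqrt V\,G)=h(y)+h_0(y).$$
Here $h$ and $h_0$ are the contributions from $\{V\ge u\}$ and $\{V<u\}$, respectively. The function $h$ has the form required by Proposition 1, with
$$f(y):=\mathbb E\big[\mathbf 1\{V\ge u\}\,f_V(y+\sqrt{V-u}\,G)\big].$$

Both $h$ and $h_0$ are nondecreasing, so $h(x+G)$ and $h_0(x+G)$ have nonnegative covariance. Hence
$$\sigma^2(x)\le\operatorname{Var}\{(h+h_0)(x+G)\}\le\rho(x).$$
Write $\beta=b+b_0$, where $b_0(x):=\mathbb Eh_0(x+G)$ is nondecreasing. Integrate (3) over $[0,x]$, noting that its right side is nondecreasing in $x$. Since $|\beta(x)-x|\le\sqrt{\rho(x)}$, we obtain (8) with $b_0(\mu)-b_0(0)$ in place of $\epsilon_N$.

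**Step 2: resamples with $V<u$.** Define
$$\Psi_z(x):=\mathbb E\psi(\xi+xe_d+\sqrt{1+z}\,G).$$
This function is convex in $x$. By Jensen's inequality, it is nondecreasing in $z$ and satisfies $\Psi_z(0)\ge\psi(\xi)$. Moreover, $\beta=\mathbb E\Psi_V'$ and $b_0=\mathbb E[\mathbf 1\{V<u\}\Psi'_V]$. For $z<u\le z'$, these properties give
$$\begin{aligned}\mu\{\Psi_z'(\mu)-\Psi_z'(0)\}&\le\Psi_z(2\mu)+\Psi_z(-2\mu)-2\Psi_z(0)\\&\le\Psi_{z'}(2\mu)+\Psi_{z'}(-2\mu)-2\psi(\xi)\\&\le2\mu\{\Psi_{z'}'(2\mu)-\Psi_{z'}'(-2\mu)\}+2\{\Psi_{z'}(0)-\psi(\xi)\}.\end{aligned}$$

Both terms on the last line are nonnegative for every $z'\ge0$. Set $z'=V$ and integrate over the event $\{u\le V\le v+1\}$, which has probability at least $1/2$. Lemma A.2 and $\mu\ge1$ yield
$$\Psi_z'(\mu)-\Psi_z'(0)\le4\{\beta(2\mu)-\beta(-2\mu)\}+4(2+v)D^{3/2}.$$
By a change of measure and the Cauchy–Schwarz inequality,
$$|\beta(\pm2\mu)-\beta(0)|=\big|\operatorname{Cov}\{(h+h_0)(G),\,e^{\pm2\mu G-2\mu^2}\}\big|\le\sqrt{\rho(0)}\,e^{2\mu^2}\le D^{1+2C_0^2}.$$
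Therefore
$$b_0(\mu)-b_0(0)\le\mathbb P(V<u)\{8D^{1+2C_0^2}+4(2+v)D^{3/2}\},$$
which is negligible by Lemma A.1(ii). ∎

**Lemma A.4.** *Let $p$ be a probability distribution on a finite set $F\subset\mathbb R\setminus\{0\}$. Let $R$ be the maximum of $R^*(\Pi_0,\cdot)$ over $\mathcal S_F:=\mathcal S\cap(F\cup\{0\})^D$. For each $\delta>0$, there are $\xi\in\mathcal S_F$ and $d$ with $\xi_d=0$ such that*
$$\frac\delta2e^L\rho(0)+\sum_{x\in F}p(x)\rho(x)\le(1+\delta)\frac Rs.$$

*Proof.* Give $\xi$ a uniformly random support of size $s-1$, with i.i.d. entries from $p$. Choose $d$ uniformly outside the support, and draw $x\sim p$.

Given $\xi+xe_d$, the index $d$ is uniform on its support. Hence $\mathbb E\rho(x)\le R/s$. Also, $\mathbb E\rho(0)\le R/(D-s+1)\le2e^{-L}R/s$. The inequality thus holds on average, and so it holds for some $(\xi,d)$. ∎

### A.4 Lower bounds in Theorems 1 and 2

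**The classes $\mathcal S$ and $\mathcal S_\ge(r)$.** Fix $\delta\in(0,1)$, and set
$$\mu^2:=(1-\delta)(2+u)L,\qquad x:=(1-\delta)\mu.$$
Apply Lemma A.4 with $p(x)=1-\delta$ and $p(\mu)=\delta$. If $R>2asL$, there is nothing to prove. Otherwise $R\le2aD\le D^2$, and
$$\rho(0)\le CLe^{-L},\qquad\rho(\mu)\le CL,\qquad\rho(x)\le\frac{1+\delta}{1-\delta}\,\frac Rs.$$
Inequality (8) with $t=\mu$ gives
$$x-\sqrt{\rho(x)}\le CL^{3/2}e^{-\delta L/2}+CLe^{-\delta^2\mu^2/(2+2u)}+\epsilon_N=o(1),$$
uniformly over priors. It follows that
$$R\ge(1-o(1))\frac{(1-\delta)^4}{1+\delta}(2+u)sL.$$

Letting $\delta\downarrow0$ and $u\uparrow v$ proves the lower bound in Theorem 1. If $r<a$, then $x\ge\sqrt{2rL}$ once $\delta$ is small and $u$ is close to $v$. In that case $\mathcal S_F\subset\mathcal S_\ge(r)$, which proves the lower bound in Theorem 2(i).

**The class $\mathcal S_=(r)$.** Set $\mu:=\sqrt{2rL}$, $a':=1+u/2$, and
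$$t:=\min\{\mu,\ \mu/2+a'L/\mu\}.$$
Direct calculation shows that
$$\frac{(\mu-t)^2}{2a'}=\gamma(r/a')L,\qquad\frac{t^2}{2a'}\le\{1+\gamma(r/a')\}L,\tag{9}$$
with equality in the second relation when $r\ge a'$.

Apply Lemma A.4 with $F=\{\mu\}$ and $\delta=1$. We may assume $R\le s$, since otherwise the bound already holds. We have $\rho(0)\le4e^{-L}R/s$ and $\rho(\mu)\le2R/s$. Inequality (8) with $x=\mu$, together with (9), gives
$$\mu-C\le C\mu\sqrt{LR/s}\;e^{\gamma(r/a')L/2}.$$
Thus $R\ge s\,e^{-\gamma(r/a')L}/(CL)$. Letting $u\uparrow v$ proves the lower bound in Theorem 2(ii). ∎

### A.5 Upper bounds in Theorems 1 and 2, and proof of Theorem 5

Use the prior $\Pi^q$, and put $\tau:=\sqrt{2qL}$. Fix a coordinate $d$. Let $\zeta^{(j)}$ be a posterior draw of that coordinate given the $j$th bootstrap dataset, and write $\zeta:=\zeta^{(1)}$. Given the data, these draws are i.i.d. from the bagged marginal.

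**Lemma A.5.** *Fix $q>0$, $r>q$, and $k\ge2$.*

*(a) If $\eta_d=0$, then*
$$\mathbb E\big[|\zeta^{(1)}\zeta^{(2)}|\,\mathbf 1\{\zeta^{(1)}\cdots\zeta^{(k)}\ne0\}\big]\le\exp\Big\{-\Big(\frac q{1+v/k}-o(1)\Big)L\Big\}.$$

*(b) For every $\eta_d$, we have $\mathbb E(|\zeta-\eta_d|-\tau)_+^2\le C$.*

*(c) If $|\eta_d|\ge\sqrt{2rL}$, then $\mathbb E(\zeta-\eta_d)^2\le C$.*

*Proof.* Let $\ell$ be the convolution of the Laplace density with $\phi_w$. The inequalities
$$e^{-|y|-|x-y|}\le e^{-|x|}\le e^{-|y|+|x-y|}$$
have two consequences. First, $e^{-|y|}/C\le\ell(y)\le1/2$. Second, given $Y_d=y$ and $\zeta\ne0$, the density of $\zeta$ is at most $Ce^{|x-y|}\phi_w(x-y)$. Under this conditioning, every moment of $\zeta-y$ is therefore bounded uniformly in $y$.

The inclusion probability $p(y):=\mathbb P(\zeta\ne0\mid Y_d=y)$ has odds
$$\frac{p(y)}{1-p(y)}=\sqrt{2\pi w}\,\ell(y)\,e^{(y^2-\tau^2)/(2w)}.$$
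Consequently,
$$p(y)\le Ce^{\lambda(y^2-\tau^2)/2}\quad\text{for }0\le\lambda\le1/w,\tag{10}$$
$$1-p(y)\le Ce^{-|y|}\quad\text{for }|y|\ge\tau':=\tau+4w.\tag{11}$$

For (a), fix $0<\lambda<1/(k+v)$, so that $\lambda\le1/w$. Given the counts, $(Y_d^{(j)})_{j\le k}$ has covariance $\mathbf 1\mathbf 1^\top+\Gamma$. Outside an event of negligible probability, the norm of this matrix is at most a fixed number below $1/\lambda$. By (10),
$$\mathbb P(\zeta^{(1)}\cdots\zeta^{(k)}\ne0)=\mathbb E\prod_jp(Y_d^{(j)})\le Ce^{-\lambda kqL}.$$
All moments of $\zeta$ are bounded when $\eta_d=0$. Hölder's inequality therefore bounds the expectation in (a) by $Ce^{-(1-\epsilon)\lambda kqL}$ for each fixed $\epsilon>0$. Let $\epsilon\downarrow0$ and $\lambda\uparrow1/(k+v)$.

For (b) and (c), inequality (11) and the moment bounds show that
$$|\zeta-\eta_d|\le\tau'\,\mathbf 1\{|Y_d|<\tau'\}+U$$
for a random variable $U\ge0$ with $\mathbb EU^2\le C$. This proves (b). Under the hypothesis of (c), Chebyshev's inequality gives $\mathbb P(|Y_d|<\tau')\le C/L$, and (c) follows. ∎

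**The bagged mean on $\mathcal S$ and $\mathcal S_\ge(r)$.** By (2) and part (a) with $k=2$, the null coordinates contribute at most
$$De^{-(q/a-o(1))L}\tag{12}$$
to the risk. This is $o(s)$ when $q>a$. By Jensen's inequality and (b), each nonzero coordinate contributes at most $(\tau+C)^2=(q+o(1))\,2L$.

Letting $q\downarrow a$ completes Theorem 1 and the case $r<a$ of Theorem 2(i). When $r>a$, choose $q\in(a,r)$ and use (c) in place of (b).

**The bagged mean on $\mathcal S_=(r)$.** Let $\mu=\sqrt{2rL}$. If $r\le a$, the prior $\delta_0$ has risk at most $s\mu^2=s(D/s)^{o(1)}$, as required.

If $r>a$, set $t:=\mu/2+aL/\mu$. Choose an i.i.d. prior on $\{0,\mu\}$ with odds such that
$$m_d(y)=\frac{\mu}{1+e^{-\mu(y_d-t)/w}}.$$
For $0\le\lambda\le\mu/w$,
$$0\le m_d(y)\le\mu e^{\lambda(y_d-t)},\qquad0\le\mu-m_d(y)\le\mu e^{-\lambda(y_d-t)}.$$

Fix $\bar a>a$. Outside an event of negligible probability, the conditional variance of $Y^{(1)}_d+Y_d^{(2)}$ is at most $4\bar a$. In (2), use the first bound with $\lambda=t/(2\bar a)$ for null coordinates. Use the second with $\lambda=(\mu-t)/(2\bar a)$ for the others. Both choices are permitted because $2\bar a>w$. The Gaussian moment generating function gives
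$$R^*(\Pi_0,\eta)\le\mu^2\big\{De^{-t^2/(2\bar a)}+se^{-(\mu-t)^2/(2\bar a)}\big\}+\text{a negligible term}.$$
Let $\bar a\downarrow a$ and use (9) with $a'=a$. This completes Theorem 2. ∎

**The bagged median.** For every $x$, the definition of a median gives
$$\mathbb P\big(|\zeta-x|\ge|\tilde\eta_d-x|\ \big|\ X_{1:N}\big)\ge\tfrac12.\tag{13}$$
Choose $k\ge2$ with $1+v/k<q$. Applying (13) with $x=0$ to $k$ conditionally independent draws yields
$$\tilde\eta_d^2\le2^k\,\mathbb E\big[|\zeta^{(1)}\zeta^{(2)}|\,\mathbf 1\{\zeta^{(1)}\cdots\zeta^{(k)}\ne0\}\ \big|\ X_{1:N}\big].$$
By (a), the null coordinates contribute $o(s)$ in total.

Applying (13) with $x=\eta_d$ shows that (b) and (c) hold for $\tilde\eta_d$, with the constants doubled. Theorem 5 follows. ∎

### A.6 Proof of Theorem 3

Since the prior is i.i.d., $m_d(y)=g(y_d)$ for a single nondecreasing function $g$. The standard posterior mean from $M$ observations has coordinates distributed as $g(\eta_d+\sqrt w\,G)$. Fix $\delta>0$, and set
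$$\mu^2:=(1+\delta)\,2\kappa vL,\qquad t:=(1+\delta)\mu.$$

At $\eta=0$, condition (4) gives
$$\tfrac12g(0)_+^2\le\mathbb Eg(\sqrt w\,G)^2\le CLe^{-L}.$$
At a vector with $s$ entries equal to $\mu$, it gives
$$\{\mu-g(t)\}_+^2\,\mathbb P(\sqrt w\,G\le\delta\mu)\le(1+o(1))\frac{\mu^2}{1+\delta}.$$
Hence $g(t)-g(0)\ge1$ for large $N$.

Let $\lambda:=t/(2+u)\le t/2$, so that $|y-\lambda|\le t-\lambda$ on $[0,t]$. Use the notation of Section A.3 with $\xi=0$. Restricting to $y\in[0,t]$ and $u\le V\le v+1$, we obtain
$$\beta'(\lambda)=\mathbb E\int\phi_{1+V}(y-\lambda)\,g'(y)\,dy\ge\frac1C\exp\Big\{-\frac{(t-\lambda)^2}{2+2u}\Big\}.$$
On the other hand, (5) applied to $h+h_0$ gives $\beta'(\lambda)\le\sqrt{\rho(0)}\,(1+\lambda)e^{\lambda^2/2}$. Combining these bounds with (7),
$$R^*(\Pi_0,0)=D\rho(0)\ge\frac D{CL}\exp\Big\{-\frac{(1+\delta)^3\,2\kappa v}{2+u}L\Big\}.$$
Let $\delta\downarrow0$ and $u\uparrow v$. Since $2v/(2+v)=2/(1+2c)$, the lower bound follows.

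For sharpness, take $\Pi^q$ with $q=\kappa v$ and $\kappa>1$. Equation (12) gives the matching upper bound on $R^*(\Pi^q,0)$.

To verify (4), repeat the proof of Lemma A.5 with $Y_d\sim\mathcal N(\eta_d,w)$. Part (b) is unchanged, so the nonzero coordinates contribute at most $(\kappa+o(1))\,2vsL$. For a null coordinate, apply (10) with $\lambda\uparrow1/v$, followed by Hölder's inequality. This gives $\mathbb E\zeta^2\le e^{-(\kappa-o(1))L}$, so the null coordinates contribute $o(s)$. ∎

### A.7 Proof of Theorem 4

Write $S:=\alpha^2\Lambda_1^2/w$. Integrating out the normal component of the prior gives
$$\frac{\psi(y)}w=\log\int\prod_dB_\alpha(y_d)\,H(d\alpha),\qquad B_\alpha(y):=\mathbb E\Big[(1+S)^{-1/2}\exp\Big\{\frac{S}{1+S}\,\frac{y^2}{2w}\Big\}\Big],$$
where the expectation is over $\Lambda_1$.

Choose $u\in[0,v)$ with $1+u>v$. Then choose $S_0$ with $S_0/(1+S_0)>v/(1+u)$. For $0<\alpha\le1$, the half-Cauchy density gives
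$$1-\mathbb E(1+S)^{-1/2}\le\mathbb E\min(S,1)\le C\alpha,\qquad\mathbb P(S_0\le S\le2S_0)\ge\alpha/C.$$
Hence there are positive constants $C_1,C_2$, independent of $N$, such that
$$B_\alpha(y)\ge1-C_1\alpha+C_2\alpha\{e^{y^2/(2+2u)}-1\}.$$

At $\eta=0$, on the event $\{V\ge u\}$, it follows for all small $\alpha$ that
$$\mathbb E\{\log B_\alpha(Y_d)\mid V\}\ge Q(\alpha):=\mathbb E\log\{1-C_1\alpha+C_2\alpha(e^{G^2/2}-1)\}.$$
The logarithm divided by $\alpha$ is at least $-2C_1$, and $\mathbb Ee^{G^2/2}=\infty$. Fatou's lemma therefore gives $Q(\alpha)/\alpha\to\infty$ as $\alpha\downarrow0$. We can thus fix a small $x\in(0,1/2]$ such that $Q\ge x$ on $I:=[x,2x]$.

Restrict the integral defining $\psi$ to $I$ and apply Jensen's inequality. On $\{V\ge u\}$,
$$\mathbb E\{\psi(Y)\mid V\}\ge w\{\log H(I)+xD\}=(vx-o(1))D.$$
Moreover, $\psi(0)\le0$, and $\mathbb E\{\psi(Y)\mid V\}\ge\psi(0)$ for every value of $V$. Since $\mathbb P(u\le V\le v+1)\to1$, Lemma A.2 yields
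$$\sqrt{D\,R^*(\Pi_0,0)}\ge\frac{vx-o(1)}{2+v}\,D.$$
Squaring and dividing by $D^2$ proves the theorem. ∎
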